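# A Square-Root Law for CIRCE-Regularized Learning in Additive Noise Models

Claude

*Autonomous unpublished manuscript*

## Abstract

CIRCE (Pogodin et al., 2023) is a penalty that pushes a predictor towards independence from a distractor $Z$ given a variable $Y$. It relies on one regression, fitted beforehand on $M$ holdout points. Its guarantees concern the value of the penalty at a fixed predictor. We study instead the predictor that minimizes the penalized loss. Our setting has additive Gaussian noise, unrestricted scalar predictors and unlimited training data.

For Gaussian kernels, under boundedness and smoothness conditions, a regression error $\delta$ leaves the learned predictor at distance $\delta^{1/2+o(1)}$ from the best invariant one. This is the worst case over errors of size $\delta$, at the best regularization weight. In a one-parameter example, the best distance over all bounded regression methods is $M^{-1/4+o(1)}$. A second example, which varies with $M$, gives the same rate for centered CIRCE. For a binary distractor and a regression that outputs probabilities bounded away from 0 and 1, we prove a lower bound that holds for all continuous translation-invariant kernels. In that setting, adding a large linear term to the Gaussian kernel reduces the distance to $O(\delta)$.

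## 1 Introduction

Suppose that we want an accurate predictor $\varphi(X)$ with $\varphi(X)\perp\!\!\!\perp Z\mid Y$. Pogodin et al. (2023) regress kernel features of $Z$ on $Y$ using a holdout set, freeze the residuals, and penalize their covariance with kernel features of $\varphi(X)$. With an exact regression and universal kernels, this penalty vanishes exactly under conditional independence. With $M$ holdout points and batch size $B$, they bound its estimation error by $O_p(B^{-1/2}+M^{-1/4})$ in the most favourable case.

The term $M^{-1/4}$ comes from measuring the regression error in a strong norm, so one might hope that a better analysis or a better regression would remove it. At a conditionally independent predictor, a root mean squared regression error $\delta$ changes the penalty by at most $\delta^2$. It is natural to expect the learned predictor to move by $O(\delta)$.

We show that it can move by about $\sqrt\delta$. The exponent $1/4$ therefore reappears for the learned predictor, even when the regression converges at the parametric rate. In the additive model of Section 2.1, we prove three things.

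1. **A square-root law.** For a Gaussian kernel on the prediction and bounded mechanisms, a lower bound holds at every approximately stationary point and every regularization weight. It allows continuous $Y$ and $Z$. Under a smoothness condition, an upper bound for minimizers matches its exponent in the worst case.
2. **The role of translation invariance.** For binary $Z$ and probability-valued regressions, a lower bound holds uniformly over continuous translation-invariant kernels. A kernel that is not translation invariant escapes it.
3. **The exact holdout exponent.** In one-parameter examples with Gaussian kernels, the best rate over bounded regression methods is $M^{-1/4+o(1)}$, for both standard and centered CIRCE.

Section 2 states the general bounds, Section 3 discusses earlier work, and Section 4 gives the examples. The proofs are in the appendices.

## 2 Learning with a frozen regression

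We first describe the model and the objective. We then give lower and upper bounds for the Gaussian kernel, and finally consider other kernels.

### 2.1 Model and objective

We take the causal graph of the synthetic experiments in Pogodin et al. (2023, Section 4.1), which is due to Quinzan et al. (2022), and make its mechanisms additive:
$$A=a_1(Y,Z)+U,\qquad T=A+a_2(Y,Z)+\epsilon .$$
Here $(Y,Z)$, $U\sim\mathcal N(0,1)$ and the centered noise $\epsilon$ are independent, and all terms are square-integrable. The target is $T$ and the input is $X=(A,Y,Z)$. A *predictor* is any square-integrable real function of $X$, or equivalently of $(U,Y,Z)$.

Write $a_1+a_2=h(Y)+g(Y,Z)$ with $\mathbb E[g\mid Y]=0$, and set
$$\varphi^*=U+h(Y),\qquad \eta=\varphi-\varphi^*,\qquad \mathcal E(\varphi)=\mathbb E\eta^2,\qquad V(\varphi)=\mathbb E\operatorname{Var}(\varphi\mid U,Y).$$
The loss $L(\varphi)=\mathbb E(\varphi-T)^2$ satisfies
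$$L(\varphi)=L(\varphi^*)+\mathcal E(\varphi)-2\,\mathbb E[g\eta].\tag{1}$$
The last term vanishes if $\varphi\perp\!\!\!\perp Z\mid Y$. Hence $\varphi^*$ is the unique best conditionally independent predictor.

The quantity $\mathcal E$ is also an out-of-distribution excess risk. It is the excess loss over $\varphi^*$ when the input is regenerated from a fresh draw of $Z$ given $Y$ while the target stays fixed. The quantity $V\le\mathcal E$ is the variance of the prediction under this redraw. It is a version of the counterfactual variance of Quinzan et al. (2022), who draw $Z$ from its marginal law.

Let $\psi(y)$ and $\psi(z)$ be feature maps of kernels bounded by 1. Let $\hat\mu$ estimate $\mu(y)=\mathbb E[\psi(Z)\mid Y=y]$. Expectations are taken with $\hat\mu$ held fixed.

**Definition 2.1 (Frozen objective).** Put $\zeta=\psi(Y)\otimes(\psi(Z)-\hat\mu(Y))$. For a kernel $k$ on $\mathbb R$ and a weight $\gamma\ge0$, define
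$$\operatorname{Pen}(\varphi)=\mathbb E\big[k(\varphi_1,\varphi_2)\langle\zeta_1,\zeta_2\rangle\big],\qquad J(\varphi)=L(\varphi)+\gamma\operatorname{Pen}(\varphi),$$
where the subscripts denote independent copies. The *centered* penalty uses $\zeta-\mathbb E\zeta$ in place of $\zeta$.

For translation-invariant $k$, the mini-batch CIRCE statistic has mean $\operatorname{Pen}(\varphi)$ plus a term that does not depend on $\varphi$. So $J$ is the objective of training on fresh batches of any size $B\ge2$. The centered penalty is the large-batch limit of the estimator in Corollary C.6 of Pogodin et al. (2023).

The infimum of $J$ need not be attained. We say that *solutions* satisfy a bound if it holds in the limit along every minimizing sequence. For Gaussian $k$ and bounded $\zeta$, the $L^2$ gradient $\nabla J$ tends to zero along such sequences (Appendix B).

### 2.2 The square-root law

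We summarize the regression error by two numbers:
$$\delta^2=\mathbb E\big\|\mathbb E[\zeta\mid Y]\big\|^2,\qquad D=\big\langle\mathbb E[g\zeta],\,\mathbb E\zeta\big\rangle .$$
For the standard penalty and a Gaussian kernel on $Y$, we have $\delta^2=\mathbb E\|\hat\mu(Y)-\mu(Y)\|^2$. The vector $\mathbb E[g\zeta]$ does not depend on $\hat\mu$, so $D$ is a fixed linear functional of $\mu-\hat\mu$.

**Theorem 2.2 (Lower bound).** *Let $k$ be Gaussian with bandwidth $\ell$, let $|g|,|h|,\|\zeta\|\le H$ with $H\ge1$, and let $\alpha\in(0,1)$. There is $C=C(\ell,H,\alpha)$ with the following property. For every $\gamma\ge0$ and every predictor $\varphi$, writing $\tau=\sqrt{\mathcal E(\varphi)}+\|\nabla J(\varphi)\|_2$,*
$$|D|\le C\tau^{1-\alpha}\big(\sqrt{V(\varphi)}+\delta\big),\tag{2}$$
$$\mathbb E g^2\le C\tau^2+C\gamma\,\tau^{1-\alpha}\big(\sqrt{V(\varphi)}+\delta\big).\tag{3}$$

The left side of (2) is of first order in the regression error, while the right side is a product of two small quantities. This is the source of the square root.

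For the upper bound, let $\zeta_0=\zeta-\mathbb E[\zeta\mid Y]$ be the residual feature of the exact regression.

**Theorem 2.3 (Upper bound).** *Let $k$ be Gaussian with bandwidth $\ell$, let $|g|\le H$, let $h$ and $\zeta$ be bounded, and let $\alpha\in(0,1)$. There is $C=C(\ell,H,\alpha)$ such that, for either penalty, every $\gamma\ge1$, every vector $\omega$ and every predictor $\varphi$,*
$$\mathcal E(\varphi)\le C\Big[\gamma\delta^2+\frac{(1+\|h\|_\infty)^3(1+\|\omega\|^2)}{\gamma^{1-\alpha}}+\|g-\langle\omega,\zeta_0\rangle\|_2^2+J(\varphi)-\inf J\Big].$$

Together, the two theorems determine the exponent.

**Corollary 2.4.** *Use the standard penalty with Gaussian kernels. Suppose that $h$ is bounded and that $g=\langle\omega,\zeta_0\rangle$ for some $\omega$, with $\mathbb Eg^2>0$. For every $\alpha>0$ and all sufficiently small $\delta>0$:*

*(a) for every bounded regression with error at most $\delta$, solutions at $\gamma=1/\delta$ satisfy $\mathcal E\le\delta^{1-\alpha}$;*

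*(b) for some bounded regression with error $\delta$, solutions at every $\gamma\ge0$ satisfy $\mathcal E\ge\delta^{1+\alpha}$.*

**Remark.** For the regression in (b) and $\gamma=1/\delta$, inequality (2) also gives $V=\delta^{1+o(1)}$. Thus the learned predictor really does depend on $Z$ at this scale. With an exact regression, (3) and Theorem 2.3 give $\mathcal E=\gamma^{-1+o(1)}$ as $\gamma\to\infty$.

### 2.3 Changing the kernel

The constant in Theorem 2.2 depends on the bandwidth, so tuning the kernel might still help. We address this for a binary distractor.

Let $Z\in\{-1,1\}$ and $m(y)=\mathbb E[Z\mid Y=y]$. Then $g=b(Y)(Z-m(Y))$ for some function $b$. Suppose that $\hat\mu(y)$ embeds the law on $\{-1,1\}$ with mean $\hat m(y)$. Then
$$\zeta=(Z-\hat m(Y))\,\psi(Y)\otimes e,\qquad e=\tfrac12\big(\psi(1)-\psi(-1)\big).$$
We call this the *binary setting* if $|b|\le H$ and $|m|,|\hat m|\le1-1/H$, with $H\ge2$. Define
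$$\delta_0^2=\mathbb E(m-\hat m)^2,\qquad D_0=\mathbb E[b\,(m-\hat m)].$$

**Theorem 2.5 (Translation-invariant kernels).** *In the binary setting, for each $\alpha\in(0,1)$ there is $C=C(H,\alpha)$ such that every predictor satisfies*
$$|D_0|\le C\big(\sqrt{\mathcal E(\varphi)}+\delta_0\big)^{2-\alpha}+J(\varphi)-\inf J .$$
*This holds for the standard penalty with every continuous translation-invariant $k$, all bounded kernels on $Y$ and $Z$, and every $\gamma\ge0$.*

The idea is that the penalty sees only a weighted difference between the two groups' laws of predictions. This signed measure has total mass $m-\hat m$. Translating it leaves the penalty unchanged, but changes its first moment, which the loss rewards. Near $\varphi^*$, the gain is of first order and the cost is nearly of second order.

Giving up translation invariance removes the obstruction.

**Proposition 2.6.** *In the binary setting, let $|h|\le H$ and use Gaussian kernels on $Y$ and $Z$. Take $\gamma=1$ and*
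$$k(u,u')=e^{-(u-u')^2/2\ell^2}+\Gamma uu'.$$
*As $\Gamma\to\infty$, solutions satisfy $\mathcal E\le C(\ell,H)\,\delta_0^2+o(1)$.*

With an exact regression, this penalty still characterizes conditional independence, because its Gaussian part does. The improved rate relies on the additive model, in which the linear part already identifies $\varphi^*$.

## 3 Related work

The closest results concern the effect of regression error on a *statistic*. Pogodin et al. (2023, Theorem 2.7) bound the estimation error of CIRCE using the rates of Li et al. (2022). Pogodin et al. (2024) show that its bias under conditional independence is quadratic in the regression error, and reduce the bias of kernel tests by sample splitting. He et al. (2025) relate regression error to false rejections. In all three, the variables under study are held fixed. We let the predictor respond to the error, and so bound a different quantity. In particular, we do not claim that the rate in their Theorem 2.7 is tight for the statistic.

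In learning with a nuisance parameter, a smooth and strongly convex loss usually turns a nuisance error $\delta$ into excess risk $O(\delta^2)$, or $O(\delta^4)$ under orthogonality (Foster and Syrgkanis, 2023). Corollary 2.4 gives excess risk $\delta^{1+o(1)}$.

Square-root rates are familiar from Tikhonov regularization, and the proof of Theorem 2.3 adapts the standard source-condition argument (Engl et al., 1996). Our main contribution is the lower bounds. They hold for a nonconvex objective, however smooth $g$ is, and with a single unknown parameter. Theorem 2.2 is related to the fact that the Gaussian reproducing kernel Hilbert space (RKHS) contains no nonzero constant (Steinwart and Christmann, 2008, Corollary 4.44).

Chzhen et al. (2020) and Le Gouic et al. (2020) describe optimal predictors under independence constraints through optimal transport. We use their viewpoint in the proof of Theorem 2.5. The linear term in Proposition 2.6 is a one-regression analogue of the weighted generalised covariance measure (Scheidegger et al., 2022).

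## 4 Examples

We now express the bounds in terms of the holdout size. In both examples, $Y$ is uniform on $[0,1]$ and $Z\in\{-1,1\}$, with
$$\mathbb E[Z\mid Y]=\vartheta\,1_S(Y),\qquad a_1+a_2=Z+(\log M)\,1_{[0,1]\setminus S}(Y).$$
The only unknown is $\vartheta\in[-\tfrac12,\tfrac12]$.

**Example 1.** Take $S=[0,1]$ and the standard penalty. This model does not depend on $M$.

**Example 2.** Take $S=[0,\tfrac12]$ and the centered penalty.

The centered penalty needs its own example because it has $D=0$. In Example 2, the predictions form two well-separated clusters. Centering removes the average regression error, but leaves an error in each cluster.

A *bounded regression method* maps $M$ independent pairs $(Y_i,Z_i)$ to a function $\hat\mu$ with $\sup_y\|\hat\mu(y)\|\le H_0$, for a fixed $H_0\ge1$.

**Theorem 4.1.** *Fix Gaussian kernels and $\alpha\in(0,\tfrac14)$. Parts (a) and (b) hold in both examples.*

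*(a) For all large $M$ and every bounded regression method, there is a $\vartheta$ for which, with probability at least $1/3$,*
$$\sqrt{\mathcal E(\varphi)}+\|\nabla J(\varphi)\|_2\ge M^{-1/4-\alpha}\qquad\text{for all }\gamma\ge0\text{ and all }\varphi .$$

*(b) For a suitable bounded regression method and $\gamma=\sqrt M$, solutions satisfy $\sqrt{\mathcal E}\le M^{-1/4+\alpha}$ with probability tending to one, uniformly in $\vartheta$.*

*(c) In Example 1, for all large $M$ and every method that returns probabilities with $|\hat m|\le\frac12$, there is a $\vartheta$ for which, with probability at least $1/3$, solutions satisfy $\sqrt{\mathcal E}+\delta_0\ge M^{-1/4-\alpha}$. This holds simultaneously for all kernels and weights allowed in Theorem 2.5.*

By comparison, the regression in (b) has $\delta_0=O_p(M^{-1/2})$. In Example 1, Proposition 2.6 then gives $\sqrt{\mathcal E}=O_p(M^{-1/2})$ from the same holdout.

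## 5 Discussion

In the additive model, freezing the regression can halve the exponent at which CIRCE learns the invariant predictor. In our examples, reaching distance $\varepsilon$ takes $\varepsilon^{-4+o(1)}$ holdout points with Gaussian kernels. In Example 1, a modified kernel needs only $O(\varepsilon^{-2})$.

Our lower bounds concern unrestricted predictors that receive $Y$ and $Z$ as inputs. They do not cover a fixed finite-dimensional class of predictors, or the image experiments of Pogodin et al. (2023), where $Y$ is the target. We also leave open the rate of the centered penalty on a model that does not vary with $M$.

# Appendices

## A Preliminary lemmas

The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the parameters allowed in the statement being proved.

Write the Gaussian kernel as $k(u-u')$, and let $\mathcal H$ be its RKHS. We use the following standard facts (Steinwart and Christmann, 2008, Chapter 4). For $F\in\mathcal H$,
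$$\|F\|_\infty\le\|F\|_{\mathcal H},\qquad \|F^{(j)}\|_\infty\le C_{j,\ell}\|F\|_{\mathcal H},\qquad \langle F,k'(\cdot-u)\rangle_{\mathcal H}=-F'(u).$$
Also, $\|F\|_{\mathcal H}^2$ is a constant multiple of $\int|\hat F(t)|^2e^{\ell^2t^2/2}\,dt$.

**Lemma A.1.** *Fix $n\ge1$. For every $\lambda\ge1$ there are $\chi_\lambda,F_\lambda\in\mathcal H$ such that, with constants depending on $n$ and $\ell$,*
$$\|\chi_\lambda\|_{\mathcal H}^2\lesssim\lambda,\qquad \|F_\lambda\|_{\mathcal H}^2\lesssim\lambda^3,\qquad \|F_\lambda^{(j)}\|_\infty\lesssim\lambda^{1-j}\quad(j=1,2,3),$$
$$|\chi_\lambda(u)-1|+|F_\lambda'(u)-1|+|F_\lambda''(u)|\lesssim|u/\lambda|^n .$$

*Proof.* Take a real Schwartz function $\chi_0$ with $\chi_0(0)=1$ and Fourier transform supported in $[-1,1]$. Let $\chi$ be $\chi_0$ times the degree-$n$ Taylor polynomial of $1/\chi_0$ at zero. Then $\chi$ is Schwartz, its Fourier transform is supported in $[-1,1]$, and $\chi-1$ vanishes to order $n+1$ at zero.

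Set $\chi_\lambda(u)=\chi(u/\lambda)$ and $F_\lambda(u)=u\chi(u/\lambda)$. Their Fourier transforms are supported in $[-1,1]$, so their RKHS norms are at most a constant times their $L^2(\mathbb R)$ norms. The claims follow by scaling and Taylor's theorem. ∎

**Lemma A.2.** *Let $\|F\|_{\mathcal H}\le1$, $|x_0|,|x|\le H$ and $\operatorname{Var}F(U+x_0)\le t^2$. For every $\alpha\in(0,1)$,*
$$\|F'(U+x)\|_2+\|F''(U+x)\|_2\lesssim t^{1-\alpha}.$$

*Proof.* We may assume $t\le1$. Let $c_i$ be the coefficients of $F(U+x_0)$ in the orthonormal Hermite basis. Then
$$\sum_{i\ge1}c_i^2\le t^2,\qquad \mathbb EF^{(j)}(U+x_0)^2=\sum_i i(i-1)\cdots(i-j+1)\,c_i^2 .$$
All derivatives of $F$ are bounded, so $\sum_i i^pc_i^2\le C_p$ for each integer $p>2$. Hölder's inequality gives $\sum_i i^2c_i^2\lesssim t^{2(1-2/p)}$. This bounds $\mathbb EF^{(j)}(U+x_0)^2$ for $j=1,2$.

The density ratio of $\mathcal N(x,1)$ to $\mathcal N(x_0,1)$ has $p$-th moment bounded in terms of $p$ and $H$. Since $F^{(j)}$ is bounded, Hölder's inequality also gives
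$$\mathbb EF^{(j)}(U+x)^2\lesssim\big(\mathbb EF^{(j)}(U+x_0)^2\big)^{1-1/p}.$$
Now take $p$ large. ∎

Given $\tau\ge\sqrt{\mathcal E(\varphi)}$ and a function $\Phi$ with two bounded derivatives, define
$$N(\Phi)=\|\Phi(\varphi^*)\|_2+\|\Phi'(\varphi^*)\|_2+\tau\big(\|\Phi'\|_\infty+\|\Phi''\|_\infty\big).$$

**Lemma A.3.** *If $q=q(Y,Z)$ satisfies $|q|\le H^2$ and $\|\mathbb E[q\mid Y]\|_2\le H\delta$, then*
$$|\mathbb E[q\,\Phi(\varphi)]|\lesssim N(\Phi)\big(\sqrt{V(\varphi)}+\delta\big).$$

*Proof.* Let $\varphi^\sharp=\varphi(U,Y,Z^\sharp)$, where $Z^\sharp$ is a fresh draw of $Z$ given $Y$. Then $\|\varphi-\varphi^\sharp\|_2^2=2V$, and $\eta^\sharp=\varphi^\sharp-\varphi^*$ has $\|\eta^\sharp\|_2\le\tau$. Since $\varphi^\sharp\perp\!\!\!\perp Z\mid Y$,
$$|\mathbb E[q\,\Phi(\varphi^\sharp)]|\le H\delta\,\|\Phi(\varphi^\sharp)\|_2\le H\delta\,N(\Phi).$$
By the mean value theorem,
$$|\Phi(\varphi)-\Phi(\varphi^\sharp)|\le|\varphi-\varphi^\sharp|\Big(|\Phi'(\varphi^*)|+\|\Phi''\|_\infty\big(|\eta|+|\eta^\sharp|\big)\Big).$$
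Cauchy–Schwarz completes the proof. ∎

## B Proofs for the Gaussian kernel

For $\theta=(y,z)$, define
$$q_\theta=\langle\zeta(\theta),\zeta(Y,Z)\rangle,\qquad v_\theta(u)=\mathbb E[q_\theta\,k'(u-\varphi)].$$
Then $v_\theta\in\mathcal H$, and
$$\langle F,v_\theta\rangle_{\mathcal H}=-\mathbb E[q_\theta F'(\varphi)]\qquad\text{for all }F\in\mathcal H.\tag{4}$$
Differentiating $J$, and using that $k'$ is odd, shows that $r=\frac12\nabla J(\varphi)$ satisfies
$$\gamma\,v_\theta(\varphi(U,\theta))=g(\theta)-\eta(U,\theta)+r(U,\theta).\tag{5}$$

Taylor's theorem gives $J(\varphi+\xi)\le J(\varphi)+\langle\nabla J,\xi\rangle+(1+\gamma H^2/\ell^2)\|\xi\|_2^2$. Hence
$$\|\nabla J\|_2^2\le4(1+\gamma H^2/\ell^2)(J-\inf J),$$
so gradients vanish along minimizing sequences.

**Proof of Theorem 2.2.** If $\tau>1$, the claims follow from $|D|\le H^2\delta$ and $|g|\le H$. The argument below works for any $\tau\in(0,1]$ that is at least $\sqrt{\mathcal E}+\|\nabla J\|_2$. The case $\tau=0$ then follows by taking a limit.

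Put
$$\sigma=\sqrt V+\delta,\qquad \tau_\theta^2=\tau^2+\mathbb E[\eta^2+r^2\mid(Y,Z)=\theta].$$
The average of $\tau_\theta^2$ over $\theta$ is at most $2\tau^2$.

Fix $\theta$. Write $g=g(\theta)$, $s=\|v_\theta\|_{\mathcal H}$ and $d_\theta=\mathbb Eq_\theta$. Lemma A.3 applies to $q_\theta$, and $D$ is the average of $g(\theta)d_\theta$.

*Step 1: $s$ controls $d_\theta$.* Take $F=F_\lambda$ from Lemma A.1, with $\lambda=\tau^{-\alpha/3}$ and $n\ge3/\alpha$. Then $\|F\|_{\mathcal H}\lesssim\tau^{-\alpha/2}$. Since $\varphi^*$ has bounded moments of each order, $N(1-F')\lesssim\tau$. By (4) and Lemma A.3,
$$|d_\theta|\le|\mathbb E[q_\theta F'(\varphi)]|+|\mathbb E[q_\theta(1-F'(\varphi))]|\lesssim\tau^{-\alpha/2}s+\tau\sigma.\tag{6}$$

*Step 2: $v_\theta$ is nearly constant.* Suppose that $|g|>4\tau_\theta$. Taking norms over $U$ in (5) gives $|g|\le\gamma s+2\tau_\theta$, so
$$\gamma s\ge|g|/2.\tag{7}$$
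The function $\bar v=v_\theta/s$ has unit norm, and is therefore $O(1)$-Lipschitz. By (5) and (7),
$$\Big\|\bar v(U+h(y))-\frac g{\gamma s}\Big\|_2\lesssim\frac{\tau_\theta}{\gamma s}+\tau_\theta\lesssim\frac{\tau_\theta}{|g|}.$$
Apply Lemma A.2 with exponent $\alpha/2$, and average over $x=h(Y)$. Since $\tau_\theta/|g|\ge\tau/H$, we obtain
$$N(\bar v')\lesssim\tau^{-\alpha/2}\,\tau_\theta/|g| .$$

*Step 3: $s$ is of second order.* Take $F=\bar v$ in (4). By Lemma A.3,
$$s=-\mathbb E[q_\theta\,\bar v'(\varphi)]\lesssim\tau^{-\alpha/2}\,\tau_\theta\,\sigma/|g|.\tag{8}$$

When $|g|>4\tau_\theta$, inequalities (6)–(8) give
$$|g\,d_\theta|\lesssim\tau^{-\alpha}\tau_\theta\sigma,\qquad g^2\lesssim\gamma\,\tau^{-\alpha}\tau_\theta\sigma .$$
When $|g|\le4\tau_\theta$, we have directly $|g\,d_\theta|\le4H\tau_\theta\delta$ and $g^2\le16\tau_\theta^2$. Averaging over $\theta$ proves (2) and (3). ∎

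**Proof of Theorem 2.3.** Let $\kappa=J(\varphi)-\inf J$ and $P=\operatorname{Pen}(\varphi)=\|\mathbb E[k(\cdot-\varphi)\otimes\zeta]\|^2$. Conditioning on $(U,Y)$ shows that $\operatorname{Pen}(\varphi^*)\le\delta^2$. By (1),
$$\mathcal E+\gamma P\le\kappa+\gamma\delta^2+2\,\mathbb E[g\eta].\tag{9}$$

Take $F=F_\lambda$ with $n\ge3/(2\alpha)$ and $\lambda=\lambda_0(1+\|h\|_\infty)\gamma^{\alpha/3}$. Choose the constant $\lambda_0\ge1$ so that $H\|F''\|_\infty\le\frac14$. Then $\|1-F'(\varphi^*)\|_2\lesssim\gamma^{-1/2}$, and Taylor's theorem gives
$$2\,\mathbb E[g\eta]\le2\,\mathbb E\big[g\,(F(\varphi)-F(\varphi^*))\big]+O\big(\sqrt{\mathcal E/\gamma}\big)+\mathcal E/4 .$$

Replacing $g$ by $g_\omega=\langle\omega,\zeta_0\rangle$ on the right costs $O(\|g-g_\omega\|_2\sqrt{\mathcal E})$. Moreover, $\mathbb E[g_\omega F(\varphi^*)]=0$, and
$$2\,\mathbb E[g_\omega F(\varphi)]\le2\|F\|_{\mathcal H}\|\omega\|\big(\sqrt P+\delta\big)\le\gamma P+\gamma\delta^2+\frac{2\|F\|_{\mathcal H}^2\|\omega\|^2}{\gamma}.$$
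Insert these bounds in (9), use $\|F\|_{\mathcal H}^2\lesssim\lambda^3$, and absorb the terms in $\sqrt{\mathcal E}$ by Young's inequality. ∎

**Proof of Corollary 2.4.** Part (a) is Theorem 2.3, applied with a smaller exponent.

For (b), let $k_Y$ be the kernel on $Y$, and put
$$\Omega=\mathbb E[g\,\psi(Y)\otimes\psi(Z)],\qquad \Delta(y)=\mathbb E[g\,k_Y(y,Y)\,\psi(Z)].$$
We have $\langle\omega,\Omega\rangle=\mathbb Eg^2>0$ and $\|\Omega\|^2=\mathbb E[g\langle\Delta(Y),\psi(Z)\rangle]$. Therefore $c=(\mathbb E\|\Delta(Y)\|^2)^{1/2}$ is positive.

The regression $\hat\mu=\mu-\delta\Delta/c$ is bounded uniformly for $\delta\le1$. It has error $\delta$, and $D=c\delta$. For each $\alpha'\in(0,1)$, inequality (2) gives $\delta\lesssim\tau^{1-\alpha'}(\tau+\delta)$. Hence $\tau\gtrsim\delta^{1/(2-\alpha')}$. Take $\alpha'$ small and pass to the limit along a minimizing sequence. ∎

## C Proofs for other kernels

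Let $p_0$ be the standard normal density. We use the inequality of Talagrand (1996): every probability measure $\rho$ on $\mathbb R$ satisfies $W_2^2(\rho,p_0)\le2\,\mathrm{KL}(\rho\|p_0)$. In particular, $W_2^2(\rho,p_0)\le2\chi^2(\rho\|p_0)$.

**Proof of Theorem 2.5.** Put $\tau=\sqrt{\mathcal E}+\delta_0$. The claim is trivial unless $0<\tau\le\frac12$. We construct a competitor $\tilde\varphi$.

*Step 1: convolution does not increase the penalty.* For each $y$, define
$$\eta_\pm=\eta(U,y,\pm1),\qquad \xi_\pm=U+\eta_\pm,\qquad w_\pm=\tfrac12(1\pm m(y))(1\mp\hat m(y)),$$
$$\nu_y=w_+\operatorname{Law}(\xi_+)-w_-\operatorname{Law}(\xi_-).$$
The weights lie in $[1/(2H^2),2]$, and $w_+-w_-=m(y)-\hat m(y)$. By Bochner's theorem, there is a nonnegative measure $\Lambda$ with
$$\operatorname{Pen}(\varphi)=\|e\|^2\int\Big\|\mathbb E\Big[\psi(Y)\,e^{ith(Y)}\!\int e^{itu}\,\nu_Y(du)\Big]\Big\|^2\Lambda(dt).$$

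Fix a Lipschitz probability density on $[0,2]$ with mean 1. Let $K$ be this density if $D_0\ge0$, and its reflection otherwise. Replacing every $\nu_y$ by $\nu_y*K$ multiplies the integrand by $|\hat K(t)|^2\le1$.

*Step 2: realizing $\nu_y*K$ near $\varphi^*$.* Put
$$R=2\sqrt{\log(1/\tau)},\qquad t_y^2=\tau^2+(w_+-w_-)^2+\mathbb E[\eta_+^2+\eta_-^2].$$
Then $\mathbb Et_Y^2\lesssim\tau^2$. At fixed $y$, let $G=\{|U|\le R,\ |\eta_+|\le1,\ |\eta_-|\le1\}$. If $\Pr(G)<\frac12$, replace $G$ by the empty event. In either case, Markov's inequality and Gaussian tail bounds give
$$\Pr(G^c)\le2t_y^2,\qquad \mathbb E\big[1_{G^c}(1+\xi_\pm^2)\big]\lesssim R^2t_y^2.\tag{10}$$

The density of $\nu_y*K$ is $f+\beta_+-\beta_-$, where
$$f(u)=\mathbb E\big[1_G\big(w_+K(u-\xi_+)-w_-K(u-\xi_-)\big)\big],\qquad \beta_\pm(u)=w_\pm\,\mathbb E\big[1_{G^c}K(u-\xi_\pm)\big].$$
The function $f$ vanishes for $|u|>R+3$, and
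$$|f(u)|\lesssim\mathbb E\big[(|w_+-w_-|+|\eta_+|+|\eta_-|)\,1\{|u-U|\le3\}\big].$$
Apply Cauchy–Schwarz, keeping the indicator in both factors, and use $\Pr(|u-U|\le3)\le6e^{3|u|}p_0(u)$. Integrating over $u$ gives
$$\int f^2/p_0\lesssim e^{3R}t_y^2.\tag{11}$$

Let $f^\pm$ be the positive and negative parts of $f$, and set
$$c=w_+\Pr(G)-\int f^+=w_-\Pr(G)-\int f^-\ \ge0,\qquad \rho_\pm=\frac{c\,p_0+f^\pm+\beta_\pm}{w_\pm}.$$
Both $\rho_\pm$ are probability densities, and $w_+\rho_+-w_-\rho_-$ is the density of $\nu_y*K$.

Each $\rho_\pm$ is a mixture of two components.

- The component proportional to $c\,p_0+f^\pm$ has weight $\Pr(G)$, which is either zero or at least $\frac12$. When present, it has $\chi^2$ divergence $O(\int f^2/p_0)$ from $p_0$.
- The component proportional to $\beta_\pm$ has weight $\Pr(G^c)$. By (10), its weight times its squared $W_2$ distance to $p_0$ is $O(R^2t_y^2)$.

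Convexity of $W_2^2$, Talagrand's inequality and (11) now give $W_2^2(\rho_\pm,p_0)\lesssim e^{3R}t_y^2$.

Define $\tilde\varphi(\cdot,y,\pm1)-h(y)$ to be the increasing transport map from $p_0$ to $\rho_\pm$. This quantile construction is jointly measurable and is optimal for $W_2$. Therefore
$$\operatorname{Pen}(\tilde\varphi)\le\operatorname{Pen}(\varphi),\qquad \mathcal E(\tilde\varphi)\lesssim e^{3R}\tau^2\lesssim\tau^{2-\alpha}.$$

*Step 3: comparing losses.* Let $\tilde\eta=\tilde\varphi-\varphi^*$. The first moment of $\nu_y$ is $\mathbb E[(Z-\hat m)\eta\mid Y=y]$. Convolution increases it by $m(y)-\hat m(y)$ times the mean of $K$. Our choice of $K$ thus gives
$$\mathbb E[b\,(Z-\hat m)(\tilde\eta-\eta)]=|D_0| .$$
Since $g=b(Z-\hat m)+b(\hat m-m)$,
$$\mathbb E[g(\tilde\eta-\eta)]\ge|D_0|-H\delta_0\|\tilde\eta-\eta\|_2\ge|D_0|-O(\tau^{2-\alpha}).$$
By (1), $\inf J\le J(\tilde\varphi)\le J(\varphi)-2|D_0|+O(\tau^{2-\alpha})$. ∎

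**Proof of Proposition 2.6.** Let $Q\varphi=\mathbb E[\varphi\zeta]$ and $J_0=L+\Gamma\|Q\varphi\|^2$. The minimizer of $J_0$ is
$$\varphi_\Gamma=(I+\Gamma Q^*Q)^{-1}(\varphi^*+g).$$
As $\Gamma\to\infty$, it converges to $\Pi(\varphi^*+g)$, where $\Pi$ is the orthogonal projection onto $\ker Q$.

The Gaussian RKHS on $Y$ is dense in $L^2$, and $e\ne0$. Hence $\ker Q=\{\varphi:\mathbb E[\varphi(Z-\hat m)\mid Y]=0\}$, and
$$\Pi\varphi=\varphi-(Z-\hat m)\,\frac{\mathbb E[\varphi(Z-\hat m)\mid Y]}{\mathbb E[(Z-\hat m)^2\mid Y]}.$$
The denominator is at least $1/H$. At $\varphi^*$ the numerator is $h\,(m-\hat m)$, so $\|\Pi\varphi^*-\varphi^*\|_2\lesssim\delta_0$. Also, $\Pi g=\Pi[b(\hat m-m)]$ has norm at most $H\delta_0$. Thus $\mathcal E(\varphi_\Gamma)\lesssim\delta_0^2+o(1)$.

Let $P=J-J_0\ge0$ be the Gaussian part of the penalty. Its feature map is $1/\ell$-Lipschitz, so
$$\sqrt{P(\varphi_\Gamma)}\lesssim\delta_0+\sqrt{\mathcal E(\varphi_\Gamma)}.$$
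Finally, strong convexity of $J_0$ gives, for every $\varphi$,
$$\|\varphi-\varphi_\Gamma\|_2^2\le J_0(\varphi)-J_0(\varphi_\Gamma)\le P(\varphi_\Gamma)+J(\varphi)-\inf J .$$
The triangle inequality completes the proof. ∎

## D Proofs for the examples

In both examples, $\frac12\le|g|\le\frac32$, and $\varphi^*=U+\vartheta$ on $\{Y\in S\}$. In Example 2, $\zeta$ denotes the centered feature. In either case $\|\zeta\|\le H:=2(1+H_0)$. Put
$$D_S=\big\langle\mathbb E[1_S\,g\zeta],\ \mathbb E[1_S\zeta]\big\rangle .$$
We first prove a localized version of Theorem 2.2 that does not involve $\delta$.

**Lemma D.1.** *Let $\alpha\in(0,1)$, let $M$ be large, and let $\tau\in[1/M,1]$. For any $\gamma\ge0$, if $\sqrt{\mathcal E(\varphi)}+\|\nabla J(\varphi)\|_2\le\tau$, then $|D_S|\lesssim\tau^{2-2\alpha}$.*

*Proof.* Keep $q_\theta$, $r$ and $\tau_\theta$ from Appendix B. Put
$$R=\log M,\qquad G=\{|\eta|\le1,\ |U|\le R/8\},\qquad I=\{|\varphi|\le R/2\}.$$
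For large $M$, the following hold.

- $\Pr(G^c)\le2\tau^2$ and $\Pr(G^c\mid\theta)\le\tau_\theta^2$.
- On $G$ we have $1_I=1_S$, and $|\varphi|\le R/4$ if $Y\in S$.
- $|k'(u)|\le\tau^3$ for $|u|\ge R/4$.

Fix $\theta=(y,z)$ with $y\in S$. Define
$$v(u)=\mathbb E[1_I\,q_\theta\,k'(u-\varphi)],\qquad s=\|v\|_{\mathcal H},\qquad d_\theta=\mathbb E[1_Sq_\theta].$$
Equations (4) and (5) become
$$\langle F,v\rangle_{\mathcal H}=-\mathbb E[1_Sq_\theta F'(\varphi)]+O(\tau^2\|F\|_{\mathcal H}),\tag{12}$$
$$\gamma\,v(\varphi(U,\theta))=g(\theta)-\eta+r+O(\gamma\tau^3)\qquad\text{on }G.\tag{13}$$

Compute $N(\Phi)$ with $U+\vartheta$ in place of $\varphi^*$. The variable $U+\vartheta$ is independent of $(Y,Z)$, so a Taylor expansion around it gives
$$|\mathbb E[1_Sq_\theta\,\Phi(\varphi)]|\lesssim N(\Phi)\,(\tau+|d_\theta|).\tag{14}$$
With the function $F$ from Step 1 of Appendix B, equations (12) and (14) give
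$$|d_\theta|\lesssim\tau^{-\alpha/2}(s+\tau^2)+\tau(\tau+|d_\theta|).\tag{15}$$

Suppose that $s\ge\tau^2$. On $G$, use (13) and the fact that $v$ is $O(s)$-Lipschitz. Off $G$, use $|\gamma v-g|\le\gamma s+H$. This gives
$$\|\gamma\,v(U+\vartheta)-g(\theta)\|_2\lesssim(1+\gamma s)\,\tau_\theta .$$
Assume that $\tau_\theta\le c$, for a small constant $c$. Since $|g|\ge\frac12$ and $|v|\le s$, the last display forces $\gamma s\gtrsim1$. Hence $\bar v=v/s$ satisfies $\operatorname{Var}\bar v(U+\vartheta)\lesssim\tau_\theta^2$.

Lemma A.2 gives $N(\bar v')\lesssim\tau^{-\alpha/2}\tau_\theta$. Taking $F=\bar v$ in (12) and applying (14), we get
$$s\lesssim\tau^{-\alpha/2}\tau_\theta(\tau+|d_\theta|)+\tau^2 .$$
This bound is trivial if $s<\tau^2$. Combining it with (15), whenever $\tau_\theta\le c$ we have
$$|d_\theta|\le\Lambda\tau_\theta(\tau+|d_\theta|),\qquad \Lambda=C\tau^{-\alpha},$$
where we may take $C\ge\max(1,1/c)$.

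If $\Lambda\tau_\theta\le\frac12$, then $|d_\theta|\le2\Lambda\tau_\theta^2$. Otherwise, $|d_\theta|\le H^2\le4H^2\Lambda^2\tau_\theta^2$. Since $D_S$ is the average of $1_S(y)g(\theta)d_\theta$, we conclude that $|D_S|\lesssim\Lambda^2\tau^2$. ∎

**Proof of Theorem 4.1.** We start with Le Cam's two-point argument. Consider $\vartheta=0$ and $\vartheta=1/(4\sqrt M)$. The two laws of the holdout have Kullback–Leibler divergence at most $1/16$. By Pinsker's inequality, their total variation distance is less than $1/3$. So for any statistic $\hat\vartheta$, one of the two values satisfies
$$\Pr\Big(|\hat\vartheta-\vartheta|\ge\frac1{8\sqrt M}\Big)\ge\frac13.\tag{16}$$

(a) Let $\Omega_S=\mathbb E[1_S\psi(Y)]\otimes e$. This vector is nonzero and does not depend on $\vartheta$. Since $\psi(Z)=\frac12(\psi(1)+\psi(-1))+Ze$,
$$\mathbb E[1_S\,g\zeta]=(1-\vartheta^2)\,\Omega_S,\qquad \mathbb E[1_S\zeta]=c_S\,\vartheta\,\Omega_S+\Xi .$$
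Here $c_S=1$ in Example 1 and $c_S=\frac12$ in Example 2, and $\Xi$ is a function of $\hat\mu$ alone. Therefore
$$D_S=c_S(1-\vartheta^2)\|\Omega_S\|^2(\vartheta-\hat\vartheta),\qquad \hat\vartheta=-\frac{\langle\Omega_S,\Xi\rangle}{c_S\|\Omega_S\|^2}.$$
On the event in (16), $|D_S|\gtrsim M^{-1/2}$.

Take $\tau=M^{-1/4-\alpha}$, and choose $\alpha'>0$ with $(2-2\alpha')(\frac14+\alpha)>\frac12$. If some $\gamma$ and $\varphi$ violated the claim, Lemma D.1 with exponent $\alpha'$ would give $|D_S|=o(M^{-1/2})$. This is a contradiction for large $M$.

(b) Let $\hat\vartheta$ be $\sum_iZ_i1_S(Y_i)/(M\Pr(Y\in S))$, clipped to $[-\frac12,\frac12]$. Let $\hat\mu(y)$ embed the law with mean $\hat\vartheta\,1_S(y)$. Then $\delta^2\le(\hat\vartheta-\vartheta)^2$, and the right side has mean at most $2/M$.

Apply Lemma A.1 to the kernel on $Y$, with $\lambda=M^{\alpha/2}$ and $n\ge1/\alpha$. Set $\omega=\chi_\lambda\otimes e/\|e\|^2$. Then $\langle\omega,\zeta_0\rangle=\chi_\lambda(Y)\,g$, so
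$$\|\omega\|^2\lesssim M^{\alpha/2},\qquad \|g-\langle\omega,\zeta_0\rangle\|_2^2\lesssim M^{-1}.$$
By Theorem 2.3, solutions satisfy
$$\mathcal E\lesssim\sqrt M\,(\hat\vartheta-\vartheta)^2+(\log M)^3M^{-1/2+\alpha}.$$
Markov's inequality proves the claim.

(c) Here $b=1$ and $D_0=\vartheta-\int_0^1\hat m(y)\,dy$. Apply (16) to the statistic $\int_0^1\hat m(y)\,dy$. Then use Theorem 2.5 with $H=2$ and a sufficiently small exponent. ∎
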